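# A One-Step Envelope Proof of the Global Convergence of NG+

Claude

*Autonomous unpublished manuscript*

## Abstract

This note gives a short proof of the global convergence theorem of Yang, Xu, Cui, Wen and Xu for the natural gradient method NG+: on a smooth nonconvex objective, the gradients at the iterates tend to zero almost surely. The proof replaces the squared gradient norm by its Moreau envelope. The two agree up to a factor of 2, and expanding one square shows that the envelope is a supermartingale up to summable errors. No subsequences, thresholds or multi-step estimates are needed, and larger step sizes are allowed. The original statement requires two qualifications, one on the sampling of the preconditioner and one on an endpoint of the step-size range. We show by counterexamples that neither can be omitted, and we settle the endpoint case completely.

## 1 Introduction

Almost sure convergence is a basic guarantee for a stochastic optimization method, since it describes a single training run. For a smooth nonconvex objective, the usual descent estimate shows that a weighted sum of squared gradient norms is finite. This makes the gradients small along a subsequence. The difficulty is to show that the whole sequence tends to zero.

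Several arguments are available for this step. Bertsekas and Tsitsiklis [2] treated stochastic gradient descent (SGD) assuming no smoothness beyond a Lipschitz gradient. Orabona [3] gave a much simpler proof based on a lemma about sequences, which was later applied to momentum methods [4]. Li and Milzarek [5] and Louzi [6] obtained more general theorems, and Wang, Ma, Goldfarb and Liu [7] handled stochastic quasi-Newton methods under a second-moment bound. These proofs examine the stretches of time during which the gradient norm moves between a small and a large value. Bottou [8] instead showed directly that the squared gradient norm converges, but his argument uses third derivatives of the objective.

In this note, we prove the global convergence theorem for NG+ [1, Theorem 2] by a direct argument that needs only a Lipschitz gradient. Its one new ingredient is the Moreau envelope of the squared gradient norm. The only external result it uses is Doob's convergence theorem. The complete proof is in Appendix A. Appendices B and C deal with the two situations in which the statement printed in [1] can fail. The complexity and regret bounds of [1] are separate results and are not considered.

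## 2 NG+ and the Gradient Envelope

The problem is to minimize $\Psi(\Theta)=\frac1N\sum_{i=1}^N\psi_i(\Theta)$ over $\Theta\in\mathbb R^{m\times n}$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Frobenius inner product and norm. As in [1], we take $m\le n$. The other case follows by transposition.

### 2.1 Algorithmic Framework

Once every $\mathcal T$ steps, NG+ draws a sample set $S_k$ and forms the curvature matrix
$$L_k=\frac1{|S_k|}\sum_{i\in S_k}\nabla\psi_i(\Theta_k)\nabla\psi_i(\Theta_k)^\top .$$
At the other steps it keeps $L_k=L_{k-1}$. Let $G_k$ be the average gradient over a mini-batch $B_k$, let $\lambda_k$ be a damping value, and let $\alpha_k\ge0$ be a deterministic step size. Starting from a given $\Theta_0$, the iteration is
$$\Theta_{k+1}=\Theta_k-\alpha_kH_k^{-1}G_k,\qquad H_k=\lambda_kI+L_k. \tag{1}$$
Our convergence proofs use neither the finite-sum form of $\Psi$ nor the formula for the symmetric matrix $H_k$.

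### 2.2 Interpretation of the Envelope

One would like to apply the descent argument to $\|\nabla\Psi\|^2$, but this function can have corners. Suppose that $\Psi'(\theta)=1+|\theta|$ near the origin. A centered perturbation $\pm s$ of $\theta=0$ then raises $|\Psi'|^2$ by $2s+s^2$. Thus the noise has a first-order cost, while the usual step-size conditions only make second-order costs summable.

When $\nabla\Psi$ is $L_\Psi$-Lipschitz, we use instead
$$V(X)=\min_{Y}\left\{\|\nabla\Psi(Y)\|^2+L_\Psi^2\|X-Y\|^2\right\}. \tag{2}$$
This is the squared distance from $(L_\Psi X,0)$ to the closed set $\{(L_\Psi Y,\nabla\Psi(Y))\}_Y$. Hence the minimum is attained and $V$ is continuous. For each fixed $Y$, the expression in (2) is quadratic in $X$, so centered noise has only a second-order cost.

### 2.3 Comparisons with Related Works

The simplest earlier proof that we know under a Lipschitz gradient alone is Orabona's [3]. Its key lemma is restated in [4]. After the descent estimate, that proof has three stages:

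1. It shows that the series of noise terms converges, by martingale convergence.
2. It bounds the change of the gradient norm over an arbitrary block of iterations.
3. It rules out a positive upper limit by contradiction, using blocks on which the gradient norm crosses between two thresholds.

Our proof has the same descent estimate and also invokes martingale convergence once. Stages 2 and 3 are replaced by the expansion of the square in (2), and every estimate concerns a single iteration.

The proof in [1] also uses threshold crossings. Its Hölder step needs a uniform bound on sums of $\alpha_k\sigma_k^2$ over the crossing blocks, where $\sigma_k^2$ bounds the variance of $G_k$. No such bound is established there. These sums do not arise in our proof, and $\sigma_k$ may be unbounded.

Several ideas are borrowed. The plan of treating first the objective and then the squared gradient norm is Bottou's [8]. A version in expectation, which assumes that $\|\nabla\Psi\|^2$ has a Lipschitz gradient, is [9, Corollary 4.12]. Subtracting accumulated errors to obtain a supermartingale is the device of Robbins and Siegmund [10]. Moreau envelopes of the *objective* serve as Lyapunov functions in [11, 12]. Closer to (2), Chen, Maguluri, Shakkottai and Shanmugam [13] replace a nonsmooth squared norm by a comparable envelope in contractive stochastic approximation. We know of no earlier use of the envelope of $\|\nabla\Psi\|^2$ for the present purpose.

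## 3 Theoretical Analysis

### 3.1 Global Convergence

Let $(\mathcal F_k)$ be a filtration such that $\Theta_k$ and $H_k$ are $\mathcal F_k$-measurable, and write $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$.

**Assumption 1.**

1. $\Psi$ is bounded below and differentiable, and $\nabla\Psi$ is $L_\Psi$-Lipschitz with $L_\Psi>0$.
2. For constants $0<h_1\le h_2$, we have $h_1I\preceq H_k\preceq h_2I$ at every step.
3. At every step, $\mathbb E_kG_k=\nabla\Psi(\Theta_k)$ and $\mathbb E_k\|G_k-\nabla\Psi(\Theta_k)\|^2\le\sigma_k^2$, where the $\sigma_k$ are constants.

With $\mathcal F_k=\sigma(\Theta_0,\dots,\Theta_k)$, these are the three conditions of [1]. The measurability of $H_k$ is not listed there. It is used in the first display of their proof, where the preconditioner is moved outside $\mathbb E_k$, and it is an explicit hypothesis in [7]. Section 3.2 shows that it cannot simply be dropped.

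Theorem 2 of [1] asserts that $\nabla\Psi(\Theta_k)\to0$ almost surely if $\alpha_k\le 2h_1^2/(L_\Psi h_2)$ and
$$\sum_k\alpha_k=\infty,\qquad\sum_k\alpha_k^2\sigma_k^2<\infty. \tag{3}$$
Our main result is the following.

**Theorem 2.** *Let Assumption 1 and (3) hold, and let $\limsup_k\alpha_k<2h_1/L_\Psi$. Then*
$$\lim_{k\to\infty}\|\nabla\Psi(\Theta_k)\|=0\quad\text{almost surely and in mean square.}$$

If $h_1<h_2$, then $2h_1^2/(L_\Psi h_2)<2h_1/L_\Psi$, so Theorem 2 covers every step-size sequence allowed in [1]. If $h_1=h_2$, it covers all of them except those that accumulate at $2h_1/L_\Psi$. The mean-square conclusion is a by-product. For SGD with a $C^2$ objective it appears in [14, Theorem 1.6].

Appendix A contains the proof.

### 3.2 Sharpness of the Conditions

In the remaining case $h_1=h_2$, iteration (1) is plain SGD, and the assertion of [1] is false in general. For example, $\Psi(\theta)=\theta^2/2$, $H_k=1$, $\alpha_k=2$ and exact gradients give $\theta_{k+1}=-\theta_k$. The same envelope identifies exactly the step sizes for which the assertion is true.

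**Theorem 3.** *Fix $L_\Psi$, $h_1=h_2=h$, and step sizes $0\le\alpha_k\le2h/L_\Psi$ with $\sum_k\alpha_k=\infty$. Then $\nabla\Psi(\Theta_k)\to0$ almost surely in every instance satisfying Assumption 1 and (3) if and only if*
$$\sum_k\alpha_k\left(\frac{2h}{L_\Psi}-\alpha_k\right)=\infty. \tag{4}$$

For convex objectives and exact gradients, (4) is the classical condition for the Krasnosel'skii–Mann iteration [15]. Together, Theorems 2 and 3 prove the assertion of [1] for every choice of $L_\Psi$, $h_1$, $h_2$ and $\{\alpha_k\}$ for which it is true.

We next turn to the measurability of $H_k$. A scaling that depends on the current mini-batch can bias the direction, as Li and Orabona [16] observed for AdaGrad. The same happens for NG+.

**Theorem 4.** *There is an instance of NG+ with $\mathcal T=1$ and $S_k=B_k$ that satisfies the step-size conditions of [1] and the three items of Assumption 1 for $\mathcal F_k=\sigma(\Theta_0,\dots,\Theta_k)$, but in which $H_k$ is not $\mathcal F_k$-measurable and $\limsup_k\|\nabla\Psi(\Theta_k)\|>0$ almost surely.*

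These two theorems are proved in Appendices B and C. Neither is used for Theorem 2.

## 4 Conclusion

The global convergence of NG+ follows from two one-step inequalities. The inequality for the objective makes the weighted squared gradient norms summable. The inequality for the envelope shows that it has a limit, which must then be zero. The argument applies to any stochastic gradient method whose preconditioners are uniformly bounded, uniformly positive definite, and fixed before the current mini-batch is drawn.

## Appendix A. Proof of Theorem 2

We use Doob's convergence theorem in the following form [17, Theorem 4.2.11]: *a supermartingale $(M_k)$ with $\sup_k\mathbb E\max(-M_k,0)<\infty$ converges almost surely to a finite limit.*

The iterates are unchanged if $(\Psi,G_k,H_k)$, or $(\alpha_k,H_k)$, are multiplied by a common positive constant. We may therefore take $L_\Psi=h_1=1$, so that the step-size bound $2h_1/L_\Psi$ becomes 2. Integrating the gradient along a segment gives the usual inequality
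$$\Psi(X+\Delta)\le\Psi(X)+\langle\nabla\Psi(X),\Delta\rangle+\tfrac12\|\Delta\|^2. \tag{5}$$

**Lemma 5.** *Fix $X$ and put $g=\nabla\Psi(X)$. Then $\frac12\|g\|^2\le V(X)\le\|g\|^2$, and every square-integrable random matrix $\Delta$ satisfies*
$$\mathbb EV(X+\Delta)\le V(X)+2\|g\|\,\|\mathbb E\Delta\|+\mathbb E\|\Delta\|^2 .$$

*Proof.* The choice $Y=X$ in (2) gives $V(X)\le\|g\|^2$. Now let $Y$ attain the minimum. Then $\|X-Y\|^2\le V(X)\le\|g\|^2$, and $\|g\|\le\|\nabla\Psi(Y)\|+\|X-Y\|\le\sqrt{2V(X)}$. Using the same $Y$ at $X+\Delta$ gives
$$V(X+\Delta)\le V(X)+2\langle X-Y,\Delta\rangle+\|\Delta\|^2 .$$
Take expectations and apply the Cauchy–Schwarz inequality. ∎

*Proof of Theorem 2.* Put $g_k=\nabla\Psi(\Theta_k)$, $P_k=H_k^{-1}$ and $\Delta_k=\Theta_{k+1}-\Theta_k$. Assumption 1 gives
$$\mathbb E_k\Delta_k=-\alpha_kP_kg_k,\qquad \mathbb E_k\|\Delta_k\|^2\le\alpha_k^2\left(\|P_kg_k\|^2+\sigma_k^2\right). \tag{6}$$
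Since $\nabla\Psi$ grows at most linearly, each $\Theta_k$ is square integrable by induction. Hence $\Psi(\Theta_k)$, $V(\Theta_k)$ and $\|g_k\|^2$ are integrable. After discarding finitely many steps, we have $\alpha_k\le\bar\alpha<2$.

From $h_2^{-1}I\preceq P_k\preceq I$ we get $\|P_kg_k\|^2\le\langle g_k,P_kg_k\rangle$ and $\langle g_k,P_kg_k\rangle\ge\|g_k\|^2/h_2$. So (5) and (6) yield
$$\mathbb E_k\Psi(\Theta_{k+1})\le\Psi(\Theta_k)-\frac{2-\bar\alpha}{2h_2}\,\alpha_k\|g_k\|^2+\tfrac12\alpha_k^2\sigma_k^2. \tag{7}$$
Take expectations and sum. Since $\Psi$ is bounded below, $\mathbb E\sum_k\alpha_k\|g_k\|^2<\infty$.

Next apply Lemma 5 to the conditional law of $\Delta_k$ given $\mathcal F_k$. By (6), $\|P_kg_k\|\le\|g_k\|$ and $\alpha_k\le2$,
$$\mathbb E_kV(\Theta_{k+1})\le V(\Theta_k)+\delta_k,\qquad\delta_k=4\alpha_k\|g_k\|^2+\alpha_k^2\sigma_k^2. \tag{8}$$
Thus $M_k=V(\Theta_k)-\sum_{j<k}\delta_j$ is a supermartingale bounded below by the integrable variable $-\sum_j\delta_j$. By Doob's theorem, $M_k$ converges almost surely, and hence so does $V(\Theta_k)$. The limit of $V(\Theta_k)$ is zero, because
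$$\sum_k\alpha_kV(\Theta_k)\le\sum_k\alpha_k\|g_k\|^2<\infty\quad\text{almost surely, while}\quad\sum_k\alpha_k=\infty .$$
Therefore $\|g_k\|^2\le2V(\Theta_k)\to0$ almost surely.

Likewise, $\mathbb EM_k$ is nonincreasing and bounded below, so $\mathbb EV(\Theta_k)$ converges. Its limit is zero because $\sum_k\alpha_k\mathbb EV(\Theta_k)<\infty$. Hence $\mathbb E\|g_k\|^2\to0$. ∎

**Remark.** The measurability of $H_k$ can be weakened to $\mathbb E_k[P_k(G_k-g_k)]=0$, which holds if $H_k$ and $G_k$ are conditionally independent. Choose $\eta>0$ with $(1+\eta)\bar\alpha<2$. Then $\mathbb E_k\Delta_k=-\alpha_k\mathbb E_k[P_kg_k]$, and Young's inequality gives
$$\mathbb E_k\|\Delta_k\|^2\le\alpha_k^2\left((1+\eta)\,\mathbb E_k\|P_kg_k\|^2+(1+\eta^{-1})\sigma_k^2\right).$$
So (7) and (8) hold with $(1+\eta)\bar\alpha$ and $(1+\eta^{-1})\sigma_k^2$ in place of $\bar\alpha$ and $\sigma_k^2$. The rest of the proof is unchanged.

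## Appendix B. Proof of Theorem 3

For sufficiency we again take $L_\Psi=h=1$. We first bound the increase of $V$ in an exact gradient step by the decrease of $\Psi$.

**Lemma 6.** *Let $g=\nabla\Psi(X)$, $0\le\alpha\le2$ and $d=\Psi(X)-\Psi(X-\alpha g)$. Then*
$$d\ge\tfrac12\alpha(2-\alpha)\|g\|^2\qquad\text{and}\qquad V(X-\alpha g)\le V(X)+6d .$$

*Proof.* Put $q(t)=\langle\nabla\Psi(X-tg),g\rangle-(1-t)\|g\|^2$. Then $q(0)=0$, and $q$ is nondecreasing because $\nabla\Psi$ is 1-Lipschitz. The first claim follows from
$$d=\tfrac12\alpha(2-\alpha)\|g\|^2+\int_0^\alpha q(s)\,ds. \tag{9}$$

If $\alpha\le1$, Lemma 5 gives $V(X-\alpha g)\le V(X)+3\alpha\|g\|^2\le V(X)+6d$.

If $\alpha>1$, let $t=\alpha-\frac12$ and $Y=X-tg$. Then $|1-t|\le\frac12$, and (9) gives $d\ge q(t)/2$. Expanding $\|\nabla\Psi(Y)-g\|^2\le t^2\|g\|^2$, we obtain
$$\|\nabla\Psi(Y)\|^2\le2q(t)+(1-t)^2\|g\|^2\le4d+\tfrac14\|g\|^2 .$$
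Since $\|X-\alpha g-Y\|^2=\frac14\|g\|^2$, it follows that $V(X-\alpha g)\le4d+\frac12\|g\|^2\le4d+V(X)$. ∎

*Proof of Theorem 3.* Suppose that (4) holds. Put $g_k=\nabla\Psi(\Theta_k)$, $Z_k=\Theta_k-\alpha_kg_k$ and $d_k=\Psi(\Theta_k)-\Psi(Z_k)\ge0$. Given $\mathcal F_k$, the matrix $\Theta_{k+1}-Z_k$ has mean zero and second moment at most $\alpha_k^2\sigma_k^2$. Applying (5) and Lemma 5 at $Z_k$, and then Lemma 6, gives
$$\begin{aligned}
\mathbb E_k\Psi(\Theta_{k+1})&\le\Psi(\Theta_k)-d_k+\tfrac12\alpha_k^2\sigma_k^2,\\
\mathbb E_kV(\Theta_{k+1})&\le V(\Theta_k)+6d_k+\alpha_k^2\sigma_k^2 .
\end{aligned}$$
As in Appendix A, the first inequality gives $\mathbb E\sum_kd_k<\infty$, and the second then shows that $V(\Theta_k)$ converges almost surely. By Lemmas 5 and 6,
$$\sum_k\alpha_k(2-\alpha_k)V(\Theta_k)\le2\sum_kd_k<\infty\quad\text{almost surely.}$$
So (4) forces the limit to be zero, and $g_k\to0$ almost surely.

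Now suppose that (4) fails, and return to general $L_\Psi$ and $h$. Put $a_k=L_\Psi\alpha_k/h\in[0,2]$. Choose $K$ with $a_K>0$ and $\sum_{k>K}a_k(2-a_k)\le\frac12$. Take $m=n=1$, $\theta_0=0$ and the two losses
$$\psi_\pm(\theta)=\tfrac12L_\Psi\theta^2\pm b\theta,\qquad b=\sqrt{h/6}.$$
Run (1) with $H_k=h$, using one uniformly chosen sample at step $K$ and the exact gradient at all other steps. Assumption 1 and (3) hold with $\sigma_K=b$ and $\sigma_k=0$ otherwise.

We have $|\theta_{K+1}|=a_Kb/L_\Psi>0$ and $\theta_{k+1}=(1-a_k)\theta_k$ for $k>K$. Hence, for all $k>K$,
$$\theta_k^2=\theta_{K+1}^2\prod_{K<j<k}\bigl(1-a_j(2-a_j)\bigr)\ge\tfrac12\theta_{K+1}^2 ,$$
so the gradients do not tend to zero.

This is an instance of NG+. With $\mathcal T=1$ and both samples in $S_k$, the number $L_k=L_\Psi^2\theta_k^2+b^2$ is deterministic and at most $5b^2<h$. The damping $\lambda_k=h-L_k>0$ therefore gives $H_k=h$. ∎

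## Appendix C. Proof of Theorem 4

*Proof.* Take $m=n=1$, $\theta_0=0$, $\lambda_k=1$, $\alpha_k=1/(k+1)$ and
$$\psi_i(\theta)=\tfrac1{10}\sin\theta+b_i\theta,\qquad(b_1,b_2,b_3)=(2,-1,-1).$$
Let $S_k=B_k=\{i_k\}$, where the $i_k$ are independent and uniform on $\{1,2,3\}$. Then
$$\Psi(\theta)=\tfrac1{10}\sin\theta,\qquad G_k=\tfrac1{10}\cos\theta_k+b_{i_k},\qquad H_k=1+G_k^2 .$$
The three items of Assumption 1 hold with $L_\Psi=\frac1{10}$, $h_1=1$, $h_2=6$ and $\sigma_k^2=2$. Condition (3) holds, and $\alpha_k\le1<2h_1^2/(L_\Psi h_2)$.

The iteration is $\theta_{k+1}=\theta_k-\alpha_k\phi(G_k)$, where $\phi(u)=u/(1+u^2)$ is bounded and 1-Lipschitz. Since $\frac13\sum_i\phi(b_i)=-\frac15$, we have $\mathbb E_k\phi(G_k)\le-\frac1{10}$. The partial sums of
$$\sum_k\alpha_k\bigl(\phi(G_k)-\mathbb E_k\phi(G_k)\bigr)$$
form a martingale bounded in $L^2$, so they converge almost surely by Doob's theorem. As $\sum_k\alpha_k=\infty$, it follows that $\theta_k\to+\infty$ almost surely.

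The increments of $\theta_k$ tend to zero, so the distance from $\theta_k$ to $2\pi\mathbb Z$ tends to zero along a subsequence. Hence $\limsup_k|\Psi'(\theta_k)|=\frac1{10}$ almost surely. ∎
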